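# The Sharp Exponent of Big-$M$ Values for Lossy Linear Power Flow Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-level reformulations of power flow interdiction need big-$M$ values, and recent bounds for lossless linear models grow with the square root of a ratio of reactances. We determine the best possible exponent for the decoupled linear power flow model with series resistance, nonnegative demands, and zero minimum generation. If the impedance angles lie in an interval of length $2\beta$, where $0<\beta<\pi/2$, then the exponent $1/2$ can be replaced by $\gamma=\sin^2(\beta/2)$ and by nothing smaller. On $n$-bus networks with equal impedance moduli, unit capacities, total demand at most $n$, and wide voltage limits, values of order $n^{1+\gamma}$ suffice, and some instances with an attack budget of one require $n^{1+\gamma}/\log^{O(1)}n$. The upper bound rests on a substitute for the maximum principle on graphs with complex weights. For the lossless model with unit data and fixed bus-dependent voltage limits, we reduce the known bound from $O(n^{5/2})$ to a tight $O(n^2)$. Finally, we show that one negative reactance, tuned to resonance, can force exponentially large values.

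**Keywords:** interdiction, big-$M$, distribution factors, complex Laplacian, $p$-ellipticity

## 1 Introduction

Interdiction models identify the outages that a power grid is least able to withstand. An attacker removes at most $k$ branches, after which an operator redispatches the system to shed as little load as possible. Dualizing the operator's problem gives a mixed-integer program whose correctness depends on bounds for the dual variables.

Mastin, Hofgard, and Watson [1] prove such bounds without assuming that the network stays connected. For direct current optimal power flow (DCOPF), their bound on the bus prices is

$$|\lambda_b|\le 1+R'\max_{l}\frac1{F_l}\left(\frac{\sum_e X_e}{X_l}\right)^{1/2},\tag{1}$$

where $R'$ measures total demand and $F_l$ and $X_l$ are branch capacities and reactances. They also obtain $O(n^{5/2})$ for a lossless version of the decoupled linear power flow (DLPF) model. They leave better bounds and tight examples open.

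We show that the right exponent in (1) is determined by the spread of the impedance angles. We work with the DLPF model of Yang et al. [2] with its series resistances retained, which we call the lossy model. When the angles span at most $2\beta<\pi$, the exponent is

$$\gamma:=\sin^2(\beta/2).$$

It vanishes when all branches have the same angle, and it is at most $(2-\sqrt2)/4\approx0.146$ when resistances and reactances are nonnegative. It tends to $1/2$ when nearly lossless inductive and capacitive branches are mixed.

Our main example shows that any two impedance angles that differ by $2\beta\in(0,\pi)$ are enough to attain this exponent. In the example, one outage sheds almost all of the load. A formulation whose big-$M$ values grow with any smaller exponent reports that no outage sheds more than a vanishing fraction of it. We also give a tight example for the lossless DLPF model of [1] and a counterexample for DCOPF with a negative reactance.

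Section 2 discusses earlier work, and Section 3 states the model. Upper bounds are proved in Section 4, and Section 5 shows that their exponent is sharp. Section 6 treats voltage limits and negative reactances, and Section 7 concludes.

## 2 Literature Review

The bounds in [1] build on work of Bienstock and Verma [3] and Mastin et al. [4]. Johnson and Dey show that dual variables can be bounded by one when Ohm's law is dropped [5]. For general bilevel programs, values tuned by trial and error can fail [6], and verifying a proposed value is hard [7]. The closest work to ours is [1]. From it we take the strategy of bounding the capacity multipliers through the objective and then passing to prices through the network equations.

With positive real weights, a unit transfer puts at most one unit of flow on any branch. This classical consequence of the maximum principle is used in [1, Lemma 10], and it is the case $\beta=0$ of our Theorem 1. It has long been known to fail for complex weights, since passive resistor-capacitor networks can have voltage gain above one [8, 9]. The cascade in Section 5 is modeled on the polyphase networks of Gingell [10]. Frehse constructs irregular solutions of elliptic equations with complex coefficients [11], and Muranova studies graph Laplacians with weights in a sector [12].

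The pointwise inequality in the proof of Theorem 1 comes from the $L^p$ theory of semigroups, where the threshold $\cos\beta=|1-2/p|$ is well known. See Liskevich and Perelmuter [13], Cialdea and Maz'ya [14], and Carbonaro and Dragičević [15], who call the strict form of the condition $p$-ellipticity. Dindoš and Pipher use it in place of De Giorgi–Nash–Moser theory [16]. To our knowledge, the resulting bound in terms of effective resistance, the sharpness of its exponent, and the consequences for interdiction are new.

## 3 Lossy DLPF Model

Let $B$ be a set of $n$ buses and $L$ a set of branches, with incidence matrix $N$. Branch $l$ runs from $o(l)$ to $d(l)$, and $\Delta_lu:=u_{o(l)}-u_{d(l)}$. For $x\in\mathbb C$, we write $x^P$ and $x^Q$ for the real and imaginary parts and put $\|x\|_1:=|x^P|+|x^Q|$. Inequalities between complex numbers are componentwise.

Branch $l$ has capacity $F_l>0$ and impedance $Z_l\ne0$. Its *modulus* is $z_l:=|Z_l|$, its *weight* is $y_l:=1/\overline{Z_l}$, and its *angle* is $\arg Z_l=\arg y_l$. Bus $b$ has complex demand $R_b\ge0$ and complex generation capacity $P_b\ge0$. There are no shunts or transformer taps. As in [1], we fix a weight $c\ge0$ for reactive load shed and assume that some voltage $W'$ lies strictly inside all of the intervals $[V_b^-,V_b^+]$. Define

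$$R':=\sum_b(R_b^P+cR_b^Q),\qquad V':=\min_b\min\{V_b^+-W',\,W'-V_b^-\}.$$

We combine voltage magnitude and phase angle into $u_b:=V_b-\mathrm i\theta_b$. After an attack $A\subseteq L$, the operator solves the following linear program.

(Lossy-Primal)

$$\begin{aligned}
\min\quad&\sum_b(r_b^P+c\,r_b^Q)\\
\text{s.t.}\quad&p_b+r_b-(Nf)_b=R_b,&&\forall b\in B,&&(\lambda_b)\\
&f_l=y_l\Delta_lu,&&\forall l\notin A,&&(\mu_l)\\
&|f_l^P|\le F_l,\quad|f_l^Q|\le F_l,&&\forall l\notin A,&&(\phi_l)\\
&V_b^-\le\operatorname{Re}u_b\le V_b^+,&&\forall b\in B,&&(\kappa_b)\\
&0\le p_b\le P_b,\quad0\le r_b\le R_b,&&\forall b\in B,\\
&f_l=0,&&\forall l\in A.
\end{aligned}$$

If $Z_l=\mathrm iX_l$, then $f_l^P=\Delta_l\theta/X_l$ and $f_l^Q=\Delta_lV/X_l$. This is the DLPF model of [1] with $B_l'=B_l''=1/X_l$, and its active part is DCOPF.

Taking $u\equiv W'$ and shedding all load is feasible, so strong duality holds. In the dual, $\lambda,\mu,\phi$ are complex and $\kappa$ is real. Eliminating the multipliers for the bounds on $p$ and $r$ gives the bus terms

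$$\Lambda_b(\lambda):=R_b^P\min(\lambda^P,1)+R_b^Q\min(\lambda^Q,c)-P_b^P\max(\lambda^P,0)-P_b^Q\max(\lambda^Q,0).$$

(Lossy-DR)

$$\begin{aligned}
\max\quad&\sum_b\Lambda_b(\lambda_b)-\sum_{l\notin A}F_l\|\phi_l\|_1-\sum_b\max(\kappa_bV_b^+,\kappa_bV_b^-)\\
\text{s.t.}\quad&\Delta_l\lambda+\mu_l+\phi_l=0,\qquad\forall l\notin A,&&(2\mathrm a)\\
&\sum_{l\notin A}N_{bl}\,\overline{y_l}\,\mu_l=\kappa_b,\qquad\forall b\in B.&&(2\mathrm b)
\end{aligned}$$

Let $\mathrm{OPT}$ be the maximum of this program over $|A|\le k$. Linearizing the choice of $A$ as in [1] imposes, among other bounds,

$$|\Delta_l\lambda^P|\le M,\qquad|\Delta_l\lambda^Q|\le M,\qquad\forall l\in A.\tag{3}$$

Here $M$ plays the role of the constants $N_l$ in [1]. Let $\mathrm{OPT}(M)$ be the maximum when (3) is added, and let $M^*$ be the infimum of the values $M\ge 0$ for which $\mathrm{OPT}(M)=\mathrm{OPT}$. Our lower bounds concern $M^*$, so they hold however the remaining big-$M$ values are chosen.

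The first lemma extends [1, Lemmas 19 and 20].

**Lemma 1** *In every optimal solution to (Lossy-DR), $\kappa$ sums to zero on each connected component of $L\setminus A$, and*

$$\sum_{l\notin A}F_l\|\phi_l\|_1+V'\sum_b|\kappa_b|\le R'.$$

*Proof* Summing (2b) over a component gives the first claim. We may therefore subtract $W'\sum_b\kappa_b=0$ from the last sum in the objective, which shows that this sum is at least $V'\sum_b|\kappa_b|$. The inequality follows because $\sum_b\Lambda_b(\lambda_b)\le R'$ and the optimal value is nonnegative. $\square$

Constraint (3) in effect lets the operator use attacked branches at price $M$. A *relaxed dispatch* is a point satisfying all constraints of (Lossy-Primal) except possibly $f_l=0$ for $l\in A$.

**Lemma 2** *If an attack $A$ admits a relaxed dispatch with objective value $\sigma$, then every feasible solution to (Lossy-DR) satisfying (3) has value at most $\sigma+M\sum_{l\in A}\|f_l\|_1$.*

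*Proof* The bounds on $p_b$ and $r_b$ give

$$\Lambda_b(\lambda_b)\le r_b^P+cr_b^Q+\operatorname{Re}\big(\overline{\lambda_b}(R_b-p_b-r_b)\big).$$

Summing over buses, $\sum_b\Lambda_b(\lambda_b)\le\sigma-\operatorname{Re}\sum_l\overline{\Delta_l\lambda}\,f_l$. By (2a) and (2b),

$$-\operatorname{Re}\sum_{l\notin A}\overline{\Delta_l\lambda}\,f_l=\operatorname{Re}\sum_{l\notin A}\overline{\phi_l}f_l+\sum_b\kappa_bV_b.$$

The right-hand side is at most the total of the two sums subtracted in the dual objective. By (3), each attacked branch contributes at most $M\|f_l\|_1$. $\square$

## 4 Bounds for Complex Laplacians

In this section all angles lie in an interval of length $2\beta$, where $0\le\beta<\pi/2$.

Consider first a connected network with Laplacian $\mathcal L:=N\operatorname{diag}(y)N^\top$. Let $\rho_{ab}$ be the ordinary effective resistance between $a$ and $b$ when each branch $l$ is given resistance $z_l$. It is at most the total modulus of any path from $a$ to $b$. With $\mathcal E(w):=\sum_l|\Delta_lw|^2/z_l$, every $w\in\mathbb C^B$ satisfies

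$$|w_a-w_b|^2\le\rho_{ab}\,\mathcal E(w),\qquad|\overline w^\top\mathcal Lw|\ge\mathcal E(w)\cos\beta.\tag{4}$$

The first inequality is the Dirichlet principle applied to the real and imaginary parts. The second follows from $\overline w^\top\mathcal Lw=\sum_ly_l|\Delta_lw|^2$.

By (4), the kernel of $\mathcal L$ consists of the constants. Hence $\mathcal Lw=\mathbf 1_a-\mathbf 1_b$ has a solution $w^{ab}$ that is unique up to a constant, where $\mathbf 1_a$ denotes a unit vector. The *distribution factor*

$$H_l^{ab}:=y_l\Delta_lw^{ab}$$

is the flow on $l$ caused by a unit transfer from $a$ to $b$. It does not change when all weights are multiplied by one nonzero complex number. Since $\mathcal L$ is symmetric,

$$w^{ab}_s-w^{ab}_t=w^{st}_a-w^{st}_b.\tag{5}$$

**Lemma 3** *For all buses $a,b,s,t$,*

$$w^{ab}_a-w^{ab}_b=\sum_l\overline{y_l}\,|\Delta_lw^{ab}|^2,\qquad|w^{ab}_s-w^{ab}_t|\le\sqrt{\rho_{ab}\rho_{st}}\,\sec\beta.$$

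*Proof* Put $w=w^{ab}$. The identity follows by conjugating $\overline w^\top\mathcal Lw=\overline{w_a-w_b}$. By (4),

$$\mathcal E(w)\cos\beta\le|w_a-w_b|\le\sqrt{\rho_{ab}\mathcal E(w)},$$

so $\mathcal E(w)\le\rho_{ab}\sec^2\beta$. Now apply (4) to $s$ and $t$. $\square$

Lemma 3 gives $|H_l^{ab}|\le(\rho_{ab}/z_l)^{1/2}\sec\beta$, which corresponds to the square root in (1). To lower the exponent, we show that little energy is carried where the potential is large. Define $C_0:=1$ and, for $\beta>0$,

$$C_\beta:=(1-\cos\beta)^{\cos\beta-1}(\cos\beta)^{-1-\cos\beta}.$$

Then $C_\beta\le2\sec\beta$, and $C_\beta\to1$ as $\beta\to0$.

**Theorem 1** *In a connected network whose angles lie in an interval of length $2\beta<\pi$, every branch $l$ and all buses $a\neq b$ satisfy*

$$|H_l^{ab}|\le C_\beta\left(\frac{\rho_{ab}}{z_l}\right)^{\gamma},\qquad\gamma=\sin^2(\beta/2).$$

*Proof* The case $\beta=0$ follows by taking a limit, so let $\beta>0$. Rotate the weights so that $|\arg y_e|\le\beta$ for all $e$. In this proof $p$ denotes the number $1/\gamma>2$, so that $1-2/p=\cos\beta$.

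Let $l=(s,t)$, and let $v=w^{st}$ be normalized by $v_s=-v_t$. Since $\rho_{st}\le z_l$, Lemma 3 gives $|v_s|\le T_0:=\tfrac12z_l\sec\beta$. For $T>0$, define

$$\Phi(x):=x\min(1,|x|/T)^{p-2},\qquad\Psi(x):=x\max(0,1-T/|x|),$$

with $\Psi(0)=0$. The map $\Phi$ is Lipschitz. The map $\Psi$ is the identity minus the projection onto the disc $|x|\le T$. It is therefore 1-Lipschitz, it vanishes on the disc, and $|x-\Psi(x)|\le T$.

Fix a branch $e$ with $\xi:=\Delta_ev\ne0$. Let $x$ move from $v_{d(e)}$ to $v_{o(e)}$ in unit time with velocity $\xi$. Where $0<|x|<T$, the time derivative of $\Phi(x)$ is

$$\dot\Phi=\left(\frac{|x|}T\right)^{p-2}\left(\frac p2\,\xi+\frac{p-2}2\,\frac{x^2}{|x|^2}\,\overline\xi\right),$$

and hence

$$\operatorname{Re}\big(y_e\,\xi\,\overline{\dot\Phi}\big)\ge\left(\frac{|x|}T\right)^{p-2}\frac{|\xi|^2}{z_e}\left(\frac p2\cos\beta-\frac{p-2}2\right)=0.$$

Where $|x|>T$, we have $\dot\Phi=\xi$, and the left-hand side is at least $|\xi|^2z_e^{-1}\cos\beta$.

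Let $\sigma_e\in[0,1]$ be the time spent outside the disc, so that $|\Delta_e\Psi(v)|\le\sigma_e|\xi|$. Integrating over time gives

$$\operatorname{Re}\big(y_e\,\Delta_ev\,\overline{\Delta_e\Phi(v)}\big)\ge\frac{\sigma_e|\xi|^2}{z_e}\cos\beta\ge\frac{|\Delta_e\Psi(v)|^2}{z_e}\cos\beta.$$

Branches with $\xi=0$ contribute zero to both sides. Summing over branches and using $\mathcal Lv=\mathbf 1_s-\mathbf 1_t$,

$$\mathcal E(\Psi(v))\cos\beta\le|\Phi(v_s)-\Phi(v_t)|\le2T_0(T_0/T)^{p-2}.$$

With $T=\tau T_0$, this reads $\mathcal E(\Psi(v))\le z_l\tau^{2-p}\sec^2\beta$. By (5) and (4),

$$|H_l^{ab}|=\frac{|v_a-v_b|}{z_l}\le\frac{2T+\sqrt{\rho_{ab}\,\mathcal E(\Psi(v))}}{z_l}\le\left(\tau+\sqrt{\rho_{ab}/z_l}\;\tau^{1-p/2}\right)\sec\beta.$$

The choice $\tau=(\rho_{ab}/z_l)^\gamma\big(\cos\beta/(1-\cos\beta)\big)^{2\gamma}$ gives the result. $\square$

We now return to interdiction. In any component of any attacked network, all effective resistances are at most

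$$\bar\rho:=\min\Big\{\sum_lz_l,\ (n-1)\max_lz_l\Big\}.$$

**Theorem 2** *Suppose that the angles lie in an interval of length $2\beta<\pi$, and let*

$$M':=R'\max\left\{C_\beta\max_l\frac1{F_l}\Big(\frac{\bar\rho}{z_l}\Big)^{\gamma},\ \frac{\bar\rho\sec\beta}{2V'}\right\}.$$

*For every attack, (Lossy-DR) has an optimal solution with*

$$-M'\le\lambda_b^P\le1+M',\quad-M'\le\lambda_b^Q\le c+M',\quad\|\phi_l\|_1\le\frac{R'}{F_l},\quad|\mu_l|\le M'+\frac{R'}{F_l}.$$

*In particular, $M^*\le\max(1,c)+2M'$.*

*Proof* Take an optimal solution and restrict it to one surviving component. Conjugating (2a) and (2b) gives $\mathcal L\overline\lambda=-N\operatorname{diag}(y)\overline\phi-\kappa$. Multiplying by $(w^{ab})^\top$,

$$\overline{\lambda_a-\lambda_b}=-\sum_lH_l^{ab}\,\overline{\phi_l}-\sum_j\kappa_jw_j^{ab}.$$

Since $\kappa$ is real and sums to zero, the last sum has modulus at most

$$\tfrac12\Big(\sum_j|\kappa_j|\Big)\max_{s,t}|w_s^{ab}-w_t^{ab}|.$$

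Theorem 1, Lemma 3, and Lemma 1 now give $|\lambda_a-\lambda_b|\le M'$. The bounds on $\phi$ and $\mu$ follow from Lemma 1 and (2a).

It remains to fix the additive constants, as in [1, Lemma 21]. Shifting $\lambda^P$ by a constant on a component preserves feasibility. As a function of the shift, the objective is piecewise linear and bounded above, with breakpoints only where some $\lambda_b^P$ in the component equals $0$ or $1$. Some shift of this kind is therefore optimal. The same argument applies to $\lambda^Q$ with the values $0$ and $c$. $\square$

A *unit instance* is one in which all branches have the same modulus $z$, all capacities equal one, $c=1$, and $R'\le n$. This normalizes the regime in which [1] states its asymptotic bounds. From here on, implied constants depend only on $\beta$.

**Corollary 1** *Every unit instance whose angles lie in an interval of length $2\beta<\pi$ satisfies $M^*=O(n^{1+\gamma}+n^2z/V')$. In particular, $M^*=O(n^{1+\gamma})$ if $z\le V'/n$.*

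## 5 Tight Examples

Fix $0<\beta<\pi/2$ and a large integer $m$. We first build a network with a large distribution factor. Put $\psi:=\beta/2$, $\omega:=\pi/m$, $\eta:=\omega/2$, $h:=m^2$, and

$$\alpha:=\frac{\cos(\psi-\eta)}{\cos(\psi+\eta)},\qquad q:=\frac{\tan(\psi+\eta)}{\tan(\psi-\eta)},\qquad S:=q^h,\qquad z^*:=\frac{4S\cos\beta\sin\omega}{\tan(\psi+\eta)}.$$

The *cascade* has buses $(\nu,j)$, where $0\le\nu\le h$, $j\in\mathbb Z/2m\mathbb Z$, and $j\equiv\nu\pmod2$. It has three kinds of branches.

1. For $\nu<h$, bus $(\nu,j)$ is joined to $(\nu+1,j\pm1)$ with weight $q^{-\nu}e^{\pm\mathrm i\beta}$.
2. In the *bottom ring*, $(0,j)$ is joined to $(0,j+2)$ with weight $e^{\mathrm i\beta}$.
3. In the *top ring*, $(h,j)$ is joined to $(h,j+2)$ by two branches with weights $e^{\pm\mathrm i\beta}/z^*$.

**Lemma 4** *We have $\log S=\Theta(m)$. The cascade has $O(m^3)$ branches, each of modulus at least one, and its total modulus is $O(m^2S)$. There are a branch $l_0=(s,t)$ of the bottom ring and a bus $b$ such that*

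$$|H_{l_0}^{sb}|=\Omega(S^\gamma/m).$$

*Proof* We have

$$\log\alpha=\int_{\psi-\eta}^{\psi+\eta}\tan x\,dx,\qquad\log q=\int_{\psi-\eta}^{\psi+\eta}\frac{dx}{\sin x\cos x}.$$

Thus $\log q=\Theta(1/m)$ and $\log S=\Theta(m)$. It follows that $z^*=\Theta(S/m)$ and $\sum_{\nu<h}q^\nu=O(mS)$. There are $2m$ branches between consecutive layers, which gives the claims about size. The ratio of the two integrands is $\sin^2x\ge\gamma-\eta$, so

$$\alpha^h\ge S^{\gamma-\eta}=\Omega(S^\gamma).\tag{6}$$

Consider the potential $v_{\nu,j}:=\alpha^\nu e^{\mathrm ij\omega}$. The identity

$$\cos(x+x')\cos x-\cos x'\cos2x=\sin x\sin(x-x'),$$

applied to $\psi+\eta$ and $\psi-\eta$ in both orders, gives

$$\begin{aligned}
\cos\beta-\alpha\cos(\beta+\omega)&=\sin\omega\tan(\psi+\eta),\\
\cos\beta-\alpha^{-1}\cos(\beta-\omega)&=-\sin\omega\tan(\psi-\eta).
\end{aligned}$$

Put $I_{\nu,j}:=2q^{-\nu}v_{\nu,j}\sin\omega\tan(\psi+\eta)$. For $\nu<h$, the flow from $(\nu,j)$ to the next layer is

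$$2q^{-\nu}v_{\nu,j}\big(\cos\beta-\alpha\cos(\beta+\omega)\big)=I_{\nu,j}.$$

For $\nu>0$, the flow to the previous layer is

$$2q^{1-\nu}v_{\nu,j}\big(\cos\beta-\alpha^{-1}\cos(\beta-\omega)\big)=-I_{\nu,j}.$$

The flow from $(h,j)$ into the top ring is $8v_{h,j}\cos\beta\sin^2\omega/z^*=I_{h,j}$. Hence $\mathcal Lv$ vanishes outside layer zero. In that layer its entries are $I_{0,j}+4e^{\mathrm i\beta}v_{0,j}\sin^2\omega=O(1/m)$, and they sum to zero.

Taking partial sums around the bottom ring, we can write $\mathcal Lv=\sum_lc_l(\mathbf 1_{o(l)}-\mathbf 1_{d(l)})$, where $l$ ranges over that ring and $c_l=O(1)$. Thus $v$ differs from $\sum_lc_lw^{o(l)d(l)}$ by a constant. For $a$ in the top layer and $a'$ in the bottom layer, (5) gives

$$\alpha^h-1\le|v_a-v_{a'}|\le\sum_l|c_l|\,|H_l^{aa'}|.$$

By (6), one of the $m$ branches $l_0=(s,t)$ has $|H_{l_0}^{aa'}|=\Omega(S^\gamma/m)$. Since $H_{l_0}^{aa'}=H_{l_0}^{sa'}-H_{l_0}^{sa}$, we can take $b=a$ or $b=a'$. $\square$

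In the cascade, $(\rho_{sb}/z_{l_0})^\gamma=O(mS^\gamma)$. Theorem 1 is therefore attained within a factor $O(\log^2S)$, and its exponent is sharp.

A large distribution factor does not by itself force a large big-$M$ value, because the optimal attack might avoid it. We will need to control every competing attack, and the next lemma provides this control.

**Lemma 5** *Under the assumptions of Theorem 1, replace each weight $y_e$ by $(1-\varepsilon_e)y_e$, where $0\le\varepsilon_e\le1/2$ and $\varepsilon_l=0$. The new distribution factors $\tilde H$ satisfy*

$$|\tilde H_l^{ab}-H_l^{ab}|\le4C_\beta^2\,(\rho_{ab}/z_l)^\gamma\sum_e\varepsilon_e.$$

*Proof* From $\mathcal L(\tilde w^{ab}-w^{ab})=(\mathcal L-\tilde{\mathcal L})\tilde w^{ab}$, we obtain

$$\tilde H_l^{ab}-H_l^{ab}=\sum_e\frac{\varepsilon_e}{1-\varepsilon_e}\,\tilde H_e^{ab}\,H_l^{o(e)d(e)}.$$

Theorem 1 gives $|\tilde H_e^{ab}|\le C_\beta(2\rho_{ab}/z_e)^\gamma$ and $|H_l^{o(e)d(e)}|\le C_\beta(z_e/z_l)^\gamma$. The powers of $z_e$ cancel in the product. $\square$

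In the following instance, a large load would overload $l_0$ if it were served alone. A very small load, amplified by the cascade, nearly cancels its flow on $l_0$. The best attack disconnects the small load.

**Theorem 3** *Fix $0<\beta<\pi/2$, two angles that differ by $2\beta$, and voltage limits $[W'-V',W'+V']$ common to all buses. For infinitely many $n$, there is a connected unit instance with $k=1$, $O(n)$ branches, $z\le V'/n$, and only these two angles, such that*

$$\mathrm{OPT}=\big(1-O(1/\log n)\big)R'$$

*and, for every $M\ge1$,*

$$\frac{\mathrm{OPT}(M)}{\mathrm{OPT}}=O\!\left(\frac{M\log^{25}n}{n^{1+\gamma}}\right).$$

*In particular, $M^*=\Omega(n^{1+\gamma}/\log^{25}n)$.*

*Proof* We ignore voltage limits until the last step. Multiply the weights of the cascade by $e^{-\mathrm i\beta}$, so that its angles are $0$ and $-2\beta$ and $y_{l_0}=1$.

*Step 1: demands.* In the cascade, define

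$$\zeta:=w^{st}_s-w^{st}_t=H_{l_0}^{st},\qquad g:=w^{sb}_s-w^{sb}_t=H_{l_0}^{sb},\qquad\hat g:=g-\zeta/2.$$

A unit transfer leaves $s$ through four branches of modulus one, so $\mathcal E(w^{st})\ge1/4$. By (4) and Lemma 3, $\frac14\cos\beta\le|\zeta|\le\sec\beta$. Lemma 4 then gives $|\hat g|=\Omega(S^\gamma/m)$.

Exchanging the names $s$ and $t$ and reversing $l_0$ replaces $g$ by $\zeta-g$, and hence $\hat g$ by $-\hat g$. We may therefore assume that $-\zeta/\hat g$ has nonnegative real part. Put $J:=\lceil S\rceil$. For at least one choice of $R_1\in\{mJ,\mathrm imJ\}$, the number

$$R_2:=-\frac{\zeta R_1}{J\hat g}\tag{7}$$

has nonnegative real and imaginary parts. Fix that choice, and note that $|R_2|=O(m^2S^{-\gamma})$.

*Step 2: network.* Put $K:=m^7$. A *bundle* is a set of internally disjoint paths with common ends. Every branch below has modulus one and capacity one.

- Keep $l_0$. Replace every other cascade branch $e$ by a bundle of $K$ paths, each made of $\lceil Kz_e\rceil$ branches with the angle of $e$.
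- Add a bus $b_1$ with demand $R_1$. Join it to $s$ by $JK$ paths and to $t$ by $K$ paths, each made of $K$ branches with weight one.
- Add a bus $b_2$ with demand $R_2$, joined to $b$ by one branch $l^*$ with weight one.

There are no other demands. The only generator is at $s$ and has capacity $R_1+R_2$. We have $R'=\Theta(mS)$ and

$$R'\le JK(K-1)\le n=O(m^{16}S).$$

Thus this is a unit instance with $O(n)$ branches, and $m=\Theta(\log n)$.

*Step 3: flows.* Fix an attack on at most one branch. A broken path carries no flow, so each bundle acts as a single branch whose flow is divided equally among its intact paths. The bundle replacing $e$ has weight $(1-\varepsilon_e)y_e$ with $0\le\varepsilon_e\le2/K$. The bundles from $s$ and from $t$ to $b_1$ have positive weights $1/z_1$ and $1/z_2$, where

$$z_1=J^{-1}\big(1+O(1/K)\big),\qquad1\le z_2=1+O(1/K).$$

Let tildes refer to the cascade with these modified weights, and with $l_0$ deleted if it is attacked. The quantities $\tilde\zeta$ and $\tilde g$ are defined by the potential differences in Step 1.

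Suppose that $x_1$ is delivered to $b_1$ and that $x_2$ is withdrawn at $b$ and sent along $l^*$. Let $\chi$ be the flow from $t$ to $b_1$. The cascade then carries transfers $\chi$ from $s$ to $t$ and $x_2$ from $s$ to $b$, so

$$u_s-u_t=\tilde\zeta\chi+\tilde gx_2=z_1(x_1-\chi)-z_2\chi.$$

Put $D:=z_1+z_2+\tilde\zeta$. By Lemma 3, all three terms have arguments in $[0,2\beta]$, so $|D|\ge\cos\beta$. Solving gives

$$\chi=\frac{z_1x_1-\tilde gx_2}D,\qquad u_s-u_t=\frac{\tilde\zeta z_1x_1+(z_1+z_2)\tilde gx_2}D.\tag{8}$$

*Step 4: attacks that spare $l_0$.* Here $\sum_e\varepsilon_e=O(m^{-4})$. Lemma 5 gives $|\tilde\zeta-\zeta|=O(m^{-4})$ and $|\tilde g-g|=O(m^{-3}S^\gamma)$. Since $S$ is exponential in $m$,

$$\tilde\zeta z_1=\frac\zeta J\big(1+O(m^{-2})\big),\qquad(z_1+z_2)\tilde g=\hat g\big(1+O(m^{-2})\big).$$

Take $x_1=R_1$ and $x_2=R_2$. By (7), the numbers $\zeta R_1/J$ and $\hat gR_2$ are opposite and have modulus $O(m)$. Hence (8) gives

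$$\chi=O(m),\qquad f_{l_0}=u_s-u_t=O(1/m).$$

By Theorem 1, the bundle replacing $e$ carries

$$\chi\tilde H_e^{st}+R_2\tilde H_e^{sb}=O(m)+O(m^2S^{-\gamma})\,O(mS^\gamma)=O(m^3),$$

divided among at least $K-1$ paths. The bundles at $b_1$ carry $O(mJ)$ and $O(m)$, divided among at least $JK-1$ and $K-1$ paths, respectively. The branch $l^*$ carries $R_2=o(1)$. All capacities are therefore respected for large $m$.

This dispatch sheds nothing. It is feasible unless the attack is $\{l^*\}$, in which case it is a relaxed dispatch with $\|f_{l^*}\|_1=\|R_2\|_1$.

*Step 5: the attack on $l_0$.* Take $x_1=R_1$ and $x_2=0$. Then (8) gives $\chi=O(m)$. The rest of the bottom ring shows that $\tilde\rho_{st}\le m$, so each cascade bundle carries $O(m^{3/2})$ by Theorem 1. The bundles at $b_1$ obey the same estimates as before. This dispatch is feasible and sheds $\|R_2\|_1$.

Lemma 2 and Steps 4 and 5 give

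$$\mathrm{OPT}(M)\le M\|R_2\|_1,\qquad\forall M\ge1.\tag{9}$$

*Step 6: the true value.* After the attack $\{l^*\}$, every feasible dispatch has $x_2=0$ and $|f_{l_0}|\le\sqrt2$. By (8),

$$|x_1|\le\frac{\sqrt2\,|D|}{|\tilde\zeta|z_1}=O(J)=O(R'/m).$$

Thus $\mathrm{OPT}=(1-O(1/m))R'$, and (9) gives $\mathrm{OPT}(M)/\mathrm{OPT}=O(MmS^{-1-\gamma})$. Since $S=\Omega(n/m^{16})$ and $\gamma<1/2$, this implies the stated estimate.

*Step 7: angles and voltage limits.* Multiply all weights by one complex number and divide the potentials by it. The flows do not change. Choose the argument of this number to produce the prescribed angles. Choose its modulus so large that $z\le V'/n$ and that, in each of the finitely many dispatches above, the potential varies by less than $V'$ on every component. After adding a constant on each component, these dispatches satisfy the voltage limits, so (9) still holds. Step 6 remains valid because voltage limits can only increase the load shed. $\square$

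**Remark 1** Undersized values can also return a wrong attack without any visible discrepancy. Add to the instance a separate generator and an active load of size $2M\|R_2\|_1$, joined by one branch of sufficient capacity and small impedance. The formulation values the attack on this branch exactly, using $\lambda=1$ at its load and zero for all other dual variables. By the proof of (9), it selects this attack. The comparison of mixed-integer and linear programming values in [1, Section 5] therefore shows agreement. Yet if $1\le M=o(n^{1+\gamma}/\log^{25}n)$, the selected attack achieves a vanishing fraction of $\mathrm{OPT}$.

## 6 Additional Applications

### 6.1 Voltage Limits

For the lossless DLPF model with positive reactances, fixed branch data and voltage limits, and $R'=O(n)$, Lemmas 24 and 25 of [1] bound $\lambda^Q$ by $O(n^{5/2})$. Theorem 2 with $\beta=0$ gives $O(n^2)$. This also covers distinct coefficients $B_l'$ and $B_l''$, because the active and reactive problems are then independent instances of our model. The next example shows that $O(n^2)$, and the second term of $M'$, are tight up to a constant factor.

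**Theorem 4** *For every $m\ge3$ and $0<V'\le1/4$, there is a lossless unit instance with $n=2m+3$, $k=1$, unit reactances, and bus-dependent voltage limits such that*

$$M^*\ge\frac{m(m-2)}2=\Omega\!\left(\frac{R'\bar\rho}{V'}\right).$$

*Proof* Join buses $s$ and $t$ by $m$ paths of two branches each. Attach a path of $m$ branches from $t$ to a bus $a$, and a branch $l^*$ from $a$ to a bus $a'$. The voltage limits are $[1-V',1+V']$ at $s$ and $a$, and $[1-3V',1+3V']$ elsewhere. The only demand is a reactive demand $R'=2V'(m-1)$ at $t$. There are reactive generators of capacity $R'$ at $s$ and of capacity $\varepsilon:=2V'/m$ at $a'$.

Suppose that the attack spares the path from $t$ to $a$. Let $m'\in\{m-1,m\}$ count the intact paths from $s$ to $t$. Send $\varepsilon$ from $a'$ and $R'-\varepsilon$ from $s$, with $V_s=1+V'$. Then

$$V_s-V_t=\frac{2(R'-\varepsilon)}{m'}\in[2V',4V'],\qquad V_a=V_t+2V',\qquad V_{a'}=V_a+\varepsilon.$$

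All voltage limits hold, and no flow exceeds $2V'$. This dispatch sheds nothing, and it is relaxed only when $l^*$ is attacked.

If the attack breaks the path from $t$ to $a$, serve all demand from $s$ with $V_s=1+V'$, and give the component of $a$ voltage one. This is feasible because $V_s-V_t\le4V'$. Lemma 2 now gives $\mathrm{OPT}(M)\le M\varepsilon$.

After the attack $\{l^*\}$, every feasible dispatch has $V_t=V_a\ge1-V'$, so at most $mV'$ is served. Hence $\mathrm{OPT}\ge(m-2)V'$ and $M^*\ge(m-2)V'/\varepsilon$. $\square$

### 6.2 Negative Reactances

A lossless network with reactances of both signs has $\beta=\pi/2$, the endpoint excluded from Theorem 2. For such data, [1] substitutes $|X_l|$ into its bounds and describes this step as a heuristic. The resulting value for (3), given by [1, Lemma 7], tends to $2$ as the capacities grow. The required value can be exponentially larger.

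**Theorem 5** *For every $m\ge1$, there is a DCOPF instance with $n=2m+3$, $k=1$, and $R'\le2$, in which one reactance lies in $[-3/4,-2/3]$ and all others equal one, such that $M^*\ge3^m/2$ whenever the capacities are sufficiently large.*

*Proof* Take a ladder with rails $s_0\cdots s_m$ and $t_0\cdots t_m$, rungs $(s_j,t_j)$ for $0\le j\le m$, and unit reactances. Let $w$ be the vector of phase angles for a unit transfer from $s_0$ to $t_0$. By symmetry we may take $w_{s_j}=a_j=-w_{t_j}$, where

$$3a_0-a_1=1,\qquad4a_j=a_{j-1}+a_{j+1}\quad(0<j<m),\qquad3a_m=a_{m-1}.$$

It follows that $a_{j-1}\ge3a_j>0$ and $1/3<a_0\le3/8$.

Add a branch $(s_0,t_0)$ with reactance $-2a_0$. Attach a bus $b$ to $s_0$ by a branch $l^*$ with unit reactance, and put $w_b=a_0$. The demands are $1$ at $t_m$ and

$$\varepsilon:=\frac{2a_m}{a_0-a_m}\le\frac2{3^m-1}$$

at $b$. The only generator is at $s_m$, with output range $[0,2]$. The overgeneration variables of [1] therefore play no role.

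The real Laplacian with weights $1/X_l$ now annihilates $w$. It is a rank-one modification of the Laplacian of a connected graph with positive weights, so its kernel is spanned by $w$ and the constants. Loads $x_1$ at $t_m$ and $x_2$ at $b$ can thus be served by some phase angles exactly when the injections are orthogonal to $w$, that is, when $x_2=\varepsilon x_1$. With large capacities, the intact network serves all demand. The same relation holds after the attack $\{l^*\}$, where it forces $x_1=x_2=0$. Hence $\mathrm{OPT}=1+\varepsilon$.

Every other single attack leaves a Laplacian whose kernel consists of the constants. This is clear for the negative branch. Removing a ladder branch keeps the ladder connected. It also raises the ladder's effective resistance between $s_0$ and $t_0$ to some $\rho>2a_0$, because every ladder branch carries nonzero flow under $w$. A kernel vector $\theta$ must then satisfy

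$$\theta_{s_0}-\theta_{t_0}=\frac{\rho}{2a_0}(\theta_{s_0}-\theta_{t_0}).$$

So $\theta_{s_0}=\theta_{t_0}$, the negative branch carries no flow, and $\theta$ is constant.

For sufficiently large capacities, these other attacks therefore shed nothing. The intact dispatch is a relaxed dispatch for $\{l^*\}$, so Lemma 2 gives $\mathrm{OPT}(M)\le M\varepsilon$. Thus $M^*\ge(1+\varepsilon)/\varepsilon\ge3^m/2$. $\square$

## 7 Conclusion

When the impedance angles span $2\beta\in(0,\pi)$, the capacity term in the big-$M$ bound for lossy DLPF interdiction has sharp exponent $\sin^2(\beta/2)$. The square root in (1) can thus be improved for each fixed $\beta$, although it is the smallest exponent that serves for all $\beta<\pi/2$. With bus-dependent voltage limits, the voltage term is tight up to a constant already in the lossless model. At $\beta=\pi/2$, resonance can make the required values exponential.

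Our examples are worst-case asymptotic constructions and do not predict the values needed on operating grids. We have not determined whether the logarithmic gap between Corollary 1 and Theorem 3 can be closed. Our results also leave open the cone multipliers in the second-order cone model of [1].
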